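# With Economies of Scale, One Hub Tree Is Near-Optimal for Provisioning and Routing in Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study capacity provisioning for uncertain traffic in undirected networks where any path may be used. Capacity $c$ on link $l$ costs $p_lf(c)$, where $f$ is nondecreasing and $f(c)/c^\gamma$ is nonincreasing for a fixed $\gamma<1$. We prove that every network can be replaced, at a constant multiple of its cost, by one logical tree that carries all the traffic the network could carry under any routing. The constant depends only on $\gamma$. For any monotone subadditive capacity requirement, a tree within a constant factor of the cut lower bound can be found in expected polynomial time. For arbitrary traffic distributions and a joint violation probability $\epsilon$, we obtain cost $O(1/\delta)$ times the clairvoyant optimum at risk $(1+\delta)\epsilon$, in time polynomial also in $1/\epsilon$ and $1/\delta$. For Gaussian traffic with nonnegative means and $\epsilon\le1/20$, the factor is constant with no increase in risk.**

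## I. Introduction

Bi and Tang [1] divide traffic engineering into three timescales. Capacity is bought at the slowest, routing is adjusted to each seasonal scenario at the middle one, and nothing can be changed at the fastest. For linear prices, given paths and independent Gaussian demands, they approximate the resulting problem within a factor that grows like the square root of the logarithm of the number of links. Their model raises a basic question: how much is the ability to reconfigure worth? They also leave open how much depends on the Gaussian assumption.

Earlier work on this question is of two kinds. The first allows general traffic and loses a logarithm. Tree embeddings [2], [3] give $O(\log n)$ guarantees on $n$ nodes for concave prices [4] and for uncertain traffic [5], and a logarithmic ratio is now known for link-dependent prices [6]. With linear prices, static routing can cost $\Omega(\log n)$ times as much as dynamic routing [5], and the dynamic optimum has no constant approximation unless P = NP [7]. General concave prices are hard even for known traffic [8]. The second kind obtains constants for special structures: one sink [9], [10], rent-or-buy prices [11], or hose traffic [12], [13].

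We show that the logarithm of tree embeddings disappears, for all undirected networks and all traffic, once prices have economies of scale with exponent $\gamma<1$. One logical tree is then within a constant factor of an operator who sees the realized traffic and reroutes instantly. Thus reconfiguration at both faster timescales is worth only a constant factor, whatever the distribution. We also show how to find such a tree. The best published guarantee we know is logarithmic even for known multicommodity traffic and $f(c)=\sqrt c$, with no requirement that the solution be a tree. Our results do not cover the linear prices or predetermined paths of [1].

The proofs use several known ideas: moat growing [14], exponential ball radii [2], random partitions at varying scales [15], decomposing curves into Lipschitz pieces [16], [17], rounding inside the ellipsoid method [18], and thresholding fractional scenarios [19].

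Section II gives the model and Section III states the results. Section IV proves the tree theorem, Section V derives the algorithms, and Section VI gives an example.

## II. Network and Traffic Model

The network is connected and undirected, with $n$ nodes. Link $l$ has a positive integer length $p_l$, and $d$ is the shortest-path distance. A capacity vector $c$ costs $\sum_lp_lf(c_l)$. Throughout, $0<\gamma<1$ is fixed and

$$f(0)=0,\qquad f\text{ is nondecreasing},\qquad f(c)/c^\gamma\text{ is nonincreasing}.\tag{1}$$

For example, $f$ may be a fixed charge plus a multiple of $c^\gamma$. By (1), both $f$ and $g=f^{1/\gamma}$ are subadditive.

There are $N$ demands, each between two nodes. For a node set $U$, let $\partial U$ be the set of edges leaving it and $S(U)$ the set of demands with exactly one end in it. We write $c(E)=\sum_{l\in E}c_l$, and similarly for other vectors. Nonnegative volumes $D=(D^i)$ can be routed within $c$ only if they satisfy the *cut condition*

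$$D(S(U))\le c(\partial U)\quad\text{for all }U.\tag{2}$$

A *hub tree* is a tree whose vertices, called hubs, are located at network nodes, with each node assigned to one hub located at that node. Several hubs may share a location. A tree edge $a$ is a circuit along a shortest path between its ends. It has length $|a|$ and splits the nodes into $U_a$ and its complement. Every demand follows its tree path, so $a$ carries exactly the demands $S(U_a)$. This is hierarchical hubbing [20].

Giving capacity $c_a$ to each tree edge costs $\sum_a|a|f(c_a)$. Combining circuits that share a link can only lower this cost. After removing unassigned hubs of degree at most two, there are at most $2n$ hubs.

Running times count oracle calls and arithmetic operations. They may depend polynomially on the logarithm of the range of the positive input numbers.

## III. Network Optimization Problems

### A. Replacing a Given Network

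Let $y$ be weights on a multigraph on the nodes, in which an edge $e=uv$ has length $d_e=d(u,v)$. The *load* of a tree edge $a$ is $y(\partial U_a)$.

*Theorem 1:* For every $0<\gamma<1$ there is a constant $C_\gamma$ such that, for any $y$, one can find in expected polynomial time a hub tree with

$$\sum_{a:\ y(\partial U_a)\ge1}|a|\,y(\partial U_a)^\gamma\le C_\gamma\sum_ed_e\min(y_e,y_e^\gamma).$$

Given capacities $c$, apply the theorem to $y=g(c)$, scaled so that all positive weights are at least 1. Give edge $a$ the capacity $c(\partial U_a)$. This tree costs at most $C_\gamma$ times as much as $c$, and it carries every $D$ satisfying (2).

### B. Robust Optimization

Suppose a set $S$ of demands sharing a circuit needs capacity $\kappa(S)$. Here $\kappa$ is monotone and subadditive, $\kappa(\emptyset)=0$, and $\kappa$ is given by a value oracle. One example is the maximum of $D(S)$ over an uncertainty set. The cut lower bound is

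$$\mathrm{opt}_\kappa=\min\Big\{\sum_lp_lf(c_l):\ c(\partial U)\ge\kappa(S(U))\text{ for all }U\Big\}.$$

*Theorem 2:* Under (1), one can find in expected polynomial time a hub tree with

$$\sum_a|a|f(\kappa(S(U_a)))\le O_\gamma(1)\,\mathrm{opt}_\kappa.$$

### C. Stochastic Optimization

There are $Q$ scenarios. Each is an arbitrary joint distribution of $D\ge0$ from which we can sample. Let $\mathrm{opt}(\epsilon)$ be the least cost of a vector $c$ such that (2) holds with probability at least $1-\epsilon$ in every scenario. This is a lower bound for every routing policy, even a clairvoyant one.

*Theorem 3:* Assume (1) and $0<\delta\le1$. There is an algorithm, with expected time polynomial in the input size, $1/\epsilon$ and $1/\delta$, that returns a hub tree with capacities. With probability at least $0.99$:

- its cost is $O_\gamma(1/\delta)\,\mathrm{opt}(\epsilon)$;
- in every scenario, the probability that any circuit overflows is at most $(1+\delta)\epsilon$.

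Suppose also that $\epsilon\le1/20$ and that each scenario is either log-concave or the coordinatewise positive part of a Gaussian vector with nonnegative mean. Then cost $O_\gamma(1)\,\mathrm{opt}(\epsilon)$ and overflow probability at most $\epsilon$ can be achieved.

## IV. Approximating a Network by a Tree

We use weighted multigraphs whose vertices are located at network nodes and whose edges $e=uv$ have lengths $d_e\ge d(u,v)$. Each edge is viewed as a segment. The point at offset $t$ from $u$ has distance $\min(d(x,u)+t,\ d(x,v)+d_e-t)$ from a vertex $x$, and $B(x,r)$ is the set of points within distance $r$ of $x$. A *scale* is a power of two. Constants in Parts A and B are absolute.

### A. Two Geometric Lemmas

Given weights $z$, write $|z|=\sum_ez_ed_e$. Call $(x,r)$ *heavy* if capacities $z$ support a unit flow from $B(x,r)$ to the points at distance at least $2r$ from $x$.

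*Lemma 4:* For any finite range of scales, one can efficiently find trees $\tau$ on subsets of the vertices, called *backbones*, with sizes $a_\tau\ge\mathrm{length}(\tau)$ and $\sum a_\tau=O(|z|)$. For every heavy $(x,r)$, some backbone with $a_\tau\ge r$ has a vertex within $9r$ of $x$.

*Proof:* Treat the exponents modulo 11 separately, so that distinct scales differ by a factor of at least 2048. At each scale $r$, select a maximal set of heavy pairs with centers more than $6r$ apart. The flow of a selected pair gives a random path in $B(x,2r)$ on which $d(x,\cdot)$ takes all values in $[r,2r]$. It contains a generic point of $e$ with probability at most $z_e$.

Process the selected pairs by increasing scale, declaring some to be *anchors*. The ball of an anchor $(x,r)$ is $B(x,3r)$. An anchor of smaller scale is *popular* for $(x,r)$ if the random path meets its ball with probability at least $1/24$.

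Suppose 48 popular anchors have centers pairwise at least $r/400$ apart. If the path meets $J$ of them, then $\mathrm E\binom J2\ge\mathrm EJ-1\ge1$. So some two are met together with probability at least $1/1128$, and we record this couple. If there are no such 48 anchors, declare $(x,r)$ an anchor.

For an anchor $(x,r)$, the popular balls lie within $r/200$ of at most 47 points. They therefore cover less than $r/2$ of the range of $d(x,\cdot)$. Call a smaller anchor *maximal* if its ball lies in no anchor ball of intermediate scale. An unpopular anchor of scale $r'$ covers at most $6r'/24$ of the range in expectation. Hence

$$r/2\le\mu(x,r)+\tfrac14\sum r'.$$

Here $\mu(x,r)$ is the $z$-weighted length of the part of $B(x,2r)$ outside all smaller anchor balls. The sum is over the maximal smaller anchors whose balls meet $B(x,2r)$.

The parts measured by $\mu$ are disjoint for different anchors. A ball in the sum lies inside $B(x,3r)$, so it occurs in only one such sum. Adding the inequalities shows that the anchor scales sum to at most $4|z|$.

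Now process the recorded couples by decreasing scale. Keep a couple if neither member belongs to a couple already kept. For a kept couple, condition its path on meeting both balls, extend it to whole edges, and join it to the two centers by two new edges. An edge crosses an annulus in at most two segments, so an old edge $e$ is used with probability at most $2256z_e$. The new edges have total length at most $12|z|$ over all kept couples.

Thus there are capacities of total weighted length $O(|z|)$ that support a unit flow for each kept couple separately. By the theorem of Goemans and Williamson [14], a forest of at most twice this length connecting all kept couples can be found efficiently.

Take its components as backbones, each with size 400 times its length. Also take each anchor center as a backbone, with size equal to its scale. Every selected pair is an anchor, or has within $3r$ a center from a kept couple recorded at scale at least $r$. Every heavy pair is within $6r$ of a selected one. ∎

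A *rail* of length $\ell$ consists of a 2-Lipschitz map $\sigma$ from $[0,\ell]$ into the network, whose links are viewed as segments, and a 1-Lipschitz map $\phi$ from the network to $[0,\ell]$. The *height* $h(x)=d(x,\sigma(\phi(x)))$ is 3-Lipschitz.

*Lemma 5:* Let a set $X$ of at least two nodes have a spanning tree of length $W$. One can efficiently find rails of total length at most $4W$ with the following property. For each $x\in X$ and $r>0$, some rail has $h(x)\le3r$, and for this rail either $\ell\ge r$ or $h\le3\ell$ on all of $X$.

*Proof:* List $X$ so that consecutive distances sum to at most $2W$. We recursively divide the list into blocks. For a block of at least two nodes starting at $u_0$, let $\ell$ be its radius about $u_0$ and put $\phi=\min(d(u_0,\cdot),\ell)$. Let $u_{j+1}$ be the first node $w$ after $u_j$ in the block with

$$d(u_j,w)\le2(\phi(w)-\phi(u_j)).$$

Set $\sigma(\phi(u_j))=u_j$, interpolate along shortest paths, and keep $\sigma$ constant after the last $u_j$. Each $u_j$ starts a sub-block. The second node of the block is $u_1$, so the recursion ends.

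Inside a sub-block of radius $\ell_j$, the function $\phi$ exceeds $\phi(u_j)$ by at most $\ell_j/2$. So $\ell$ is at most $\sum_j\ell_j/2$ plus the gaps between consecutive sub-blocks. Each gap occurs once in the recursion, giving $\sum\ell\le4W$.

Given $x$ and $r$, take the smallest block containing $x$ with radius at least $r$. Then $x$ is within $r$ of some $u_j$, which has height zero. If no such block exists, use the whole list, for which $h\le3\ell$ on $X$. ∎

### B. Raising the Capacity Level

Fix a large constant $K$. An *instance of level $M$* is a weighted multigraph with some *pinned* vertices, satisfying two conditions:

- The edges of weight at least $M$ between pinned vertices connect the pinned vertices.
- Every *thick* edge, meaning one of weight at least $K^2M$, has pinned ends.

Its *mass* is $\sum_ed_e\min(y_e,K^2M)$. We always merge vertices at the same location and delete loops, keeping parallel edges distinct. Hence all lengths are at least 1.

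A *solution* is a hub tree in which only pinned vertices must be assigned to hubs at their own locations. Hubs may now lie inside links. Its cost is $\sum|a|\,\mathrm{load}(a)^\gamma$ over the tree edges that separate pinned vertices. All other tree edges can be contracted.

*Lemma 6:* An instance of level $M$ and mass $m$ can be randomly and efficiently reduced to instances of level $KM$ such that:

1. Any solutions of the new instances combine into a solution of the old one, at expected additional cost $O(K\log K)M^{\gamma-1}m$.
2. Each thick edge passes to at most one new instance and does not become longer.
3. All other edges of the new instances have expected total weighted length $O(\log^2K)\,m$.

*Proof:* Scale so that $M=1$, and put $\hat y=\min(y,K^2)$. Define

$$\nu(x,r)=\sum_{e\text{ with an end within }r\text{ of }x}\hat y_e\min(d_e,r).$$

*Step 1: Splitting.* For a vertex set $U$ within distance $r$ of a vertex $x$, let $m_r(U)$ be the mass of the edges of length at most $2r$ with both ends in $U$. Let $b_r(U)$ be the weight of all other edges meeting $U$, with thick edges counted as infinite. Call $U$ *closable* at scale $r$ if $m_r(U)>4r\,b_r(U)$. Closable sets can be found by submodular minimization.

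Take one of smallest scale and split the instance in two.

- The *outer* instance contracts $U$ to a vertex at $x$ and lengthens the edges of $\partial U$ by $r$.
- The *inner* instance contracts the complement of $U$ to a vertex at $x$ and gives these edges length $2r$.

If both sides contain pinned vertices, pin both new vertices, so that solutions can be glued there at no cost. Otherwise discard the instance for the side without pinned vertices, and let that side follow its contracted vertex.

Repeat on the outer instance until it has no closable set. Each split adds at most $3r\,b_r(U)$ to the total mass and removes at least that much from the outer instance. So the total mass stays at most $2m$. An inner instance made at scale $r_0$ has no closable set of smaller scale. Indeed, its new edges are too long to count as internal, so such a set would have been closable before.

Treat each resulting instance separately, and let $m$ now denote its mass. We claim that it has backbones with $\sum a_\tau=O(m/K)$ such that

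$$\nu(x,r)>9Kr\ \Longrightarrow\ d(x,\tau)\le9r\text{ for some }\tau\text{ with }a_\tau\ge r.\tag{3}$$

Apply Lemma 4 to $z=\hat y/K$. If $(x,r)$ is not heavy, a cut of weight less than $K$ encloses a region between $B(x,r)$ and $B(x,2r)$. Edges wholly inside it have length at most $4r$, so its vertex set $U$ has $b_{2r}(U)<K$. If $U$ is not closable, then $\nu(x,r)\le m_{2r}(U)+Kr\le9Kr$.

The only remaining case is an inner instance with $2r\ge r_0$. One extra backbone of size $m/K$, located at its center, covers this case. This proves (3). Round all sizes up to powers of two.

*Step 2: Carving cells.* Choose a power of two $\Lambda=\Theta(\log K)$ with $\Lambda\ge\max(2304,38\ln K)$. Put $s_\tau=\Lambda a_\tau$, and let $Z_\tau$ be the set of vertices within $9a_\tau$ of $\tau$. For a vertex set $P\ni x$, say that $\tau$ *blocks* $(x,r)$ in $P$ if

$$r\le s_\tau,\qquad P\cap Z_\tau\ne\emptyset,\qquad d(x,\tau)\le40r+2304\min(r,a_\tau).$$

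If no backbone does so, $(x,r)$ is *free* in $P$. By (3), a free pair is *sparse*, meaning that $\nu(x,256r)\le2304Kr$. The definition also gives the following fact.

(★) Suppose $(x,2r)$ is free in $P$, and $\tau$ blocks $(x',r')$ in a subset of $P$, where $r'\le r$ and $d(x,x')\le12r$. Then $s_\tau\le r$, since otherwise $\tau$ would block $(x,2r)$. If $r'=r$, then $s_\tau=r$ and $d(x,\tau)\le53r$.

We build nested *cells*. Each has a pinned center $c$ and a scale $r$, and lies within $3r$ of $c$. It is a *rail cell* if $(c,r)$ is free when it is created, and a *core cell* otherwise. A rail cell receives the rail that Lemma 5 provides for $(c,r)$, with $X$ the pinned set. These rails have total length at most $4m$. The first cell contains all vertices and has scale at least their diameter.

Go down the scales to $2^{-12}$. At scale $t$, process each cell of larger scale. Let $P$ be its *remainder*, the vertices not yet removed from it. A pinned $x\in P$ is *ready* if:

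- the cell is a core cell and $(x,t)$ is free in $P$; or
- the cell is a rail cell, and either $(x,t)$ is blocked in $P$ or $h(x)>36t$.

Choose as centers a maximal set of ready vertices pairwise more than $t$ apart. In a core cell, each center is free at scale $t$. In a rail cell, each center is within $6t$ of a vertex that was free at scale $2t$, namely itself or the cell's center.

Sparsity now has two consequences. First, only $O(K)$ centers lie within $7t$ of any center. This is because paths of weight at least 1 connect the centers, so each contributes $\Omega(t)$ to $\nu$. Second, the thick edges with an end within $4t$ of a center have total length $O(t/K)$.

For a center $x$, delete from the real line, for every thick edge $uv$, the interval between $d(x,u)$ and $d(x,v)$. Let $d_x(w)$ be the remaining measure of $[0,d(x,w)]$. This function is 1-Lipschitz.

For each center in turn, draw $\rho\in[t,2t]$ with density proportional to $e^{-\lambda\rho}$, where $\lambda=2\ln K/t$. Remove the ball $\{w:d_x(w)\le\rho\}$ from the remainder. If the removed set is nonempty, it becomes a child cell with center $x$ and scale $t$. It lies within $3t$ of $x$. All ready vertices are removed, and no thick edge is cut.

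A subset $Z$ of a remainder, of diameter $\Delta\le1/\lambda$, satisfies

$$\mathrm E[\text{number of balls that split }Z\text{ at scale }t]=O(\Delta\log K/t).\tag{4}$$

To see this, note that the density at $s$ equals $\lambda(\Pr(\rho>s)+1/(K^2-1))$. So a ball splits what remains of $Z$ with probability at most $e\lambda\Delta(\pi+1/(K^2-1))$, where $\pi$ is the probability that it takes all of what remains. The latter happens at most once, and only $O(K)$ balls can meet $Z$.

*Step 3: The tree and the new instances.* Give each cell a hub at its center, called its *port*. Cells of the last scale are single vertices, assigned to their ports.

In a rail cell, lay a path along the rail. Attach its own port and each child's port, located at $x$ say, to the path at parameter $\phi(x)$. Each attaching edge has length at most 72 times the scale of its port's cell. Assign each vertex $v$ of the final remainder to the path at $\phi(v)$, using an extra edge of length $h(v)<1$ if $v$ is pinned.

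A core cell with center $c$ and scale $r$ yields a new instance as follows.

- Contract the outside of the cell, if nonempty, to a pinned vertex at $c$. This vertex serves as the port.
- Contract each child, with center $x$ and scale $t$, to a pinned vertex. Locate it at $c$ if $t=r/2$. Otherwise locate it at the nearest vertex of a backbone that blocked $(x,2t)$. Join it to the child's port by a tree edge of length $O(t)$.
- Leave the final remainder in place. Its pinned vertices lie on backbones, since they are blocked at scale $2^{-12}$.

Give the edges their new distances as lengths. Then add a minimum spanning tree of the pinned vertices, with weight $K$.

The tree edges built in this step are called *fixed*. Together with solutions of the new instances, they form a solution.

An end of a thick edge is not sparse at the last scale. So both ends finish in the remainder of one core cell, which proves assertion 2.

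We next bound the added spanning trees. Say that a core cell *uses* $\tau$ if $\tau$ blocks one of its pinned vertices $x$ during its processing. If $s_\tau<r/2$, then $x$ was also blocked at scale $2s_\tau$, by a larger used backbone within $O(s_\tau)$ of $\tau$. Otherwise $\tau$ is within $O(s_\tau)$ of $c$. Hence the cell's spanning tree has length $O(\sum s_\tau)$, summed over the backbones it uses.

A core cell other than the first has a rail parent. By (★), it uses $\tau$ only if $s_\tau\le r$. Its remainder therefore meets $Z_\tau$ just before or just after scale $s_\tau$ is processed. Since $Z_\tau$ has diameter at most $19a_\tau$, (4) bounds the expected number of remainders meeting it at either time by

$$\prod_{t\ge s_\tau}\bigl(1+O(a_\tau\log K/t)\bigr)=O(1).$$

So the added trees have expected weighted length $O(K\sum s_\tau)=O(m\log K)$.

*Step 4: The other edges.* Call $s_\tau$ an *event scale* of a vertex $u$ if $d(u,\tau)\le60s_\tau$ and there is a sparse pair $(x,2s_\tau)$ with $d(x,\tau)\le60s_\tau$. For a non-thick edge $e=uv$, let $W_e$ be the sum of $\min(d_e,s)$ over the event scales $s$ of $u$ and $v$. For each $\tau$, one sparse ball contains all the vertices concerned. Hence

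$$\sum_ey_eW_e=O\Big(K\sum s_\tau\Big)=O(m\log K).\tag{5}$$

Say that $u$ is *at risk* at scale $t$ if it is within $3t$ of a center chosen in its remainder. We need three observations.

(a) If a core cell other than the first contains $u$, then its scale is an event scale of $u$. This follows from (★).

(b) Within one cell, $u$ is at risk at most twice, apart from scales $t$ for which $t$ or $t/2$ is an event scale. To prove this, let a center $x$ put $u$ at risk at any other scale $t$.

In a core cell, (★) shows that all remaining pinned vertices within $6t$ of $x$ are free at scale $t/2$. In a rail cell, (★) shows that $x$ is not blocked. So $h(x)>36t$, and those vertices have height above $18t$. In both cases they are all removed at scale $t/2$, and no later center of this cell puts $u$ at risk.

(c) Let $V_e$ be the sum of $\min(d_e,t)$ over the scales $t$ of the rail cells that contain $u$ or $v$ and have a rail parent. Then $\sum_ey_eV_e=O(Km)$.

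To prove this, charge such a cell to its parent's rail. Its center $x$ has $36t<h(x)\le72t$ on that rail, and $(x,t)$ is sparse. Lemma 5 gives $t\le\ell$. Neither the cell nor a descendant can receive that rail, so each vertex charges each rail at most once.

For one rail, greedily choose disjoint intervals $[\phi(x)-t,\phi(x)+t]$ in decreasing order of $t$. The chosen scales sum to $O(\ell)$. Every charging cell lies within $151t$ of a chosen center whose scale $t$ is at least its own. Sparsity bounds the total charge by $O(K\ell)$, which proves (c).

Now let $T$ be the scale at which a ball first takes exactly one end of $e$, with $T=0$ if none does. In the last cell containing both ends, the route of $e$ has length $O(d_e+T)$. In each later cell containing an end, its length is at most a constant times that cell's scale. So $e$ crosses fixed edges of total length $O(d_e+T)$.

By (4), given the past, scale $t$ contributes $O(\log K)\min(d_e,t)$ to $\mathrm ET$. It contributes nothing unless an end is at risk. A rail cell with a core parent can be counted with that parent. Therefore (a)–(c) give

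$$\mathrm ET=O(\log K)(d_e+W_e+\mathrm EV_e).$$

A fixed edge separating pinned vertices has load at least 1, so its cost is at most its length times its load. Summing over $e$ proves assertion 1.

For assertion 3, only core cells matter. By (a) and (b), separations inside core cells contribute $O(\log K)(d_e+W_e)$ to $\mathrm ET$. A later core cell containing an end has an event scale $s\le T$, and $e$ has length $O(s)$ in its instance. By (4), $\Pr(T\ge s)=O(\log K)\min(1,d_e/s)$.

So all copies of $e$ have expected total length $O(\log K)(d_e+W_e)$. Together with (5) and Step 3, this proves assertion 3. ∎

### C. Proof of Theorem 1

Put $\Psi=\sum_ed_e\min(y_e,y_e^\gamma)$. We first reduce to instances of level 1.

Start with the components of the edges of weight at least 1 as clusters, each with a spanning tree of such edges. A cluster $U$ is *active* if $y(\partial U)\ge1$. Raise a variable $\lambda_U$ for all current active clusters at unit speed. When an edge $e$ between clusters has $\sum_{U:e\in\partial U}\lambda_U=d_e$, merge them along $e$. Stop when no cluster is active. Then

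$$\sum_U\lambda_U\le\sum_U\lambda_Uy(\partial U)\le\Psi.$$

For each final cluster $U$, take a farthest pair $u,v\in U$. Let $C_U$ be a minimal subtree of its tree that contains $u,v$ and such that every vertex of $U\setminus C_U$ lies in an inactive earlier cluster disjoint from $C_U$. The maximal such clusters are the *children* of $U$. Treat them recursively in the same way.

At any time before $U$ is formed, the clusters meeting $C_U$ form a tree. By minimality, each inactive leaf contains $u$ or $v$. So the active clusters have average degree at most two, and the merging edges in $C_U$ have length at most twice the sum of the variables of these clusters. Each cluster is counted for only one $U$. Including the initial trees, we get

$$\sum_U\operatorname{diam}U\le\sum_U\mathrm{length}(C_U)\le3\Psi.$$

Form an instance for each such $U$. Pin the vertices of $C_U$ and add its edges with weight 1. Contract each child to an unpinned vertex located in that child, and contract the outside of $U$ to an unpinned vertex at $u$.

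Since all these boundaries have weight below 1, the total mass is $O(K^2\Psi)$. Solutions of the instances can be joined by tree edges of load below 1, which the theorem does not count.

Now apply Lemma 6 repeatedly. Let $m_k$ be the expected total mass at level $K^k$. Let $L_k$ be the total length of the original edges of weight at least $K^{k+2}$. Added edges are never thick, so for an absolute constant $C$,

$$m_{k+1}\le C(\log^2K)\,m_k+K^{k+3}L_k.$$

Choose $K$ so that $C\log^2K\le K^{1-\gamma}/2$. Then

$$\sum_kK^{k(\gamma-1)}m_k=O_\gamma\Big(m_0+\sum_kK^{k\gamma}L_k\Big)=O_\gamma(\Psi).$$

By assertion 1 of Lemma 6, this bounds the expected cost of all fixed edges.

An instance with one pinned vertex costs nothing. An instance with two vertices, both pinned, is finished at once by a single edge. At level $M$ this costs at most $M^{\gamma-1}$ times its mass, plus $\sum d_ey_e^\gamma$ over its thick edges. These costs also total $O_\gamma(\Psi)$.

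The unfinished instances occupy distinct branching points of a tree that partitions the $n$ nodes, so there are at most $n$ per level. Each has mass at least $K^k$, while $m_k/K^k=O_\gamma(K^{-k\gamma}\Psi)$. Hence the expected number of levels is polynomial.

Finally, choose a uniform threshold on each link, and move hubs inside the link to the endpoint on their side of it. Expected distances do not increase. Repeat the construction until its cost is at most twice the bound on its expectation. ∎

## V. Approximate Solutions to the Provisioning Problems

*Proof of Theorem 2:* Replace $\kappa$ by $g\circ\kappa$ and $c$ by $g(c)$. Subadditivity of $g$ preserves the cut constraints, so we may assume $f(c)=c^\gamma$. Ignore demands with $\kappa(\{i\})=0$, and scale so that all other singleton values are at least 1.

Let $M_k=A^k$ for a large constant $A$. For $k$ from 0 up to the first $k^*$ with $M_{k^*}\ge\kappa(\{1,\dots,N\})$, consider link weights $z_k\ge0$ and the linear program

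$$\min\ \sum_kM_k^\gamma|z_k|\quad\text{s.t.}\quad z_k(\partial U)\ge\min\{1,\kappa(S(U))/M_k\}\quad\forall k,U.\tag{6}$$

Taking $z_k=\min(1,c/M_k)$ shows that its value is $O_\gamma(\mathrm{opt}_\kappa)$. For $k>k^*$, put $z_k=z_{k^*}M_{k^*}/M_k$.

We round a solution in stages. Each stage lays some edges, each with a capacity and a set of demands. For demand $i$, let $T_i$ be the symmetric difference of its endpoints and the odd-degree nodes of its laid edges.

Stage $k$ starts with weights $H_k$ such that $H_k(\partial U)\ge1$ whenever some $|T_i\cap U|$ is odd. Initially $H_0=z_0$. Put

$$y_k=M_kH_k+M_{k+1}z_{k+1}+(\text{capacities already laid}).$$

Apply Theorem 1 to $y_k/M_k$ with exponent $\beta=(1+\gamma)/2$. Give tree edge $a$ the demand set $S_a=\{i:|T_i\cap U_a|\text{ is odd}\}$. The odd-degree nodes of the edges given to $i$ are then exactly $T_i$. There are three cases.

- If $y_k(\partial U_a)<M_k$, then $S_a$ is empty. Discard $a$.
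- If $M_k\le y_k(\partial U_a)<M_{k+1}$, lay $a$ with capacity $y_k(\partial U_a)$.
- Otherwise put $a$ into $H_{k+1}$ with weight 1.

The new $T_i$ is the odd-degree set of a subgraph of $H_{k+1}$, so the invariant holds.

In the second case $z_{k+1}(\partial U_a)<1$, so (6) gives $\kappa(S(U_a))\le M_{k+1}z_{k+1}(\partial U_a)$. Every $i\in S_a$ lies in $S(U_a)$ or uses a previously laid edge in $\partial U_a$. By subadditivity, $\kappa(S_a)$ is at most the capacity of $a$.

By Theorem 1, the edges laid in stage $k$ cost at most $C_\beta M_k^{\gamma-1}|y_k|$. Since $\min(w,A)\le A^{1-\beta}w^\beta$, it also gives

$$|y_{k+1}|\le(1+C_\beta A^{1-\beta})|y_k|+M_{k+2}|z_{k+2}|.$$

Choose $A$ so that $1+C_\beta A^{1-\beta}\le A^{1-\gamma}/2$. Then $\sum_kM_k^{\gamma-1}|y_k|$ is at most a constant times the objective of (6). In particular, $|H_k|$ falls below 1 after polynomially many stages, and then every $T_i$ is empty.

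Each demand's laid edges now contain a path between its ends. So the laid capacities $y$, all at least 1, satisfy $y(\partial U)\ge\kappa(S(U))$ for every $U$. One more application of Theorem 1, with exponent $\gamma$, gives the required tree.

The rounding uses the constraints of (6) only on cuts of the trees it builds. Run it at each query point of the ellipsoid method, searching over the objective value. It either succeeds or exhibits a violated constraint. This gives expected polynomial time. ∎

*Proof of Theorem 3:* Put $\eta=\delta/4$. The volumes carried by a hub tree with capacities form an intersection of at most $2n$ halfspaces in $\mathbb R^N$. This class has VC dimension $v=O(Nn\log n)$.

By uniform convergence [21], a number of samples per scenario polynomial in $v$, $\log Q$ and $1/(\eta\epsilon)$ estimates the probabilities of all these sets within $\eta\epsilon$, with probability at least $0.99$. We include in this estimate the event (2) for one optimal $c$.

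For each sample $\omega$, let $\kappa_\omega(S)=g(D_\omega(S))$ and introduce a variable $x_\omega\in[0,1]$. Replace the constraints of (6) by

$$z_k(\partial U)\ge x_\omega\min\{1,\kappa_\omega(S(U))/M_k\}\quad\forall k,U,\omega.$$

Require the average of $x_\omega$ in each scenario to be at least $1-(1+\eta)\epsilon$. The optimal $c$ gives a solution of value $O_\gamma(\mathrm{opt}(\epsilon))$.

Keep the samples with $x_\omega\ge\eta$, and let $\kappa$ be the maximum of their functions $\kappa_\omega$. Then $z/\eta$ satisfies (6), and any violation yields a violated constraint of the new program. So the preceding algorithm applies. Give each tree edge the largest volume it carries in a kept sample.

The cost is $O_\gamma(1/\delta)\,\mathrm{opt}(\epsilon)$. By Markov's inequality and the sampling estimate, the overflow probability in each scenario is at most

$$\frac{(1+\eta)\epsilon}{1-\eta}+\eta\epsilon\le(1+\delta)\epsilon.$$

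For the last assertion, take $\delta=1$. Let $E$ be the symmetric convex set of vectors whose coordinatewise absolute values fit within twice the capacities. In a log-concave scenario, its complement has probability at most $2\epsilon$.

For a Gaussian vector $\mu+G$ with $\mu\ge0$, the negative part is at most $(\mu-G)^+$, which has the same law as $(\mu+G)^+$. So the complement of $E$ has Gaussian probability at most $4\epsilon$.

Borell's lemma [22] states that if a symmetric convex set $E$ has log-concave probability $\theta>1/2$, then the complement of $3E$ has probability at most $(1-\theta)^2/\theta$. Here this is at most $16\epsilon^2/(1-4\epsilon)\le\epsilon$. Multiplying all capacities by six therefore suffices, and it multiplies the cost by at most six. ∎

## VI. Example

Consider a $2^J\times2^J$ grid with unit lengths, unit capacities and $f(c)=c^\gamma$. It costs $\Theta(n)$. Place a hub in each dyadic square and join it to the hub of its parent square. There are $n/4^j$ squares of side $2^j$, and each needs a circuit of length $O(2^j)$ and capacity at most $4\cdot2^j$. The tree costs

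$$O\Big(n\sum_{j<J}2^{-j(1-\gamma)}\Big).$$

This is $O(n)$ for fixed $\gamma<1$, and it becomes the familiar $O(n\log n)$ at $\gamma=1$. On a path, the same construction would lose a logarithm for every $\gamma$. The rails of Section IV prevent that loss.

The results carry over, with a further factor of two, when each link is a pair of opposite one-way links of equal price. Our constants are large and have not been optimized, and the routes obey no latency bound. It remains to determine the best dependence on $\gamma$, and whether the hub tree can always be a subtree of the physical network.
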